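# Minimax Estimation in the Proportional Hazards Model with Lowest-Risk Baseline and Unbounded Hazard Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bernstein likelihood method for the proportional hazards model places a smooth density at the covariate value of lowest risk. We determine how strong the covariate effect must be for this smoothness to improve estimation of the regression coefficients to first order. Let the covariates be continuous, the baseline density have Hölder smoothness $\rho$, and the largest hazard ratio be $n^a$. Then Cox's estimator is efficient if $a<1/(2\rho)$ and has efficiency zero if $a>1/(2\rho)$. The minimax standard deviation over all coefficients is asymptotically $\sqrt6\log n/(2\pi\rho w_*\sqrt n)$, where $w_*$ is the minimal width of the covariate support. Parallel results hold for the Bernstein model itself. For two samples we find the minimax rate at every hazard ratio, for exact and for interval-censored data. There the gain from smoothness can be a power of $n$.

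**Key Words and Phrases:** Bernstein Polynomial Model, Information Bound, Interval Censoring, Minimax Risk, Partial Likelihood, Proportional Hazards.

## 1 Introduction

The standard theory of the proportional hazards model (Cox, 1972) says that smoothing the baseline brings no first-order gain for the regression coefficient $\gamma$. The partial likelihood estimator is asymptotically normal (Tsiatis, 1981; Andersen and Gill, 1982) and attains the information bound (Begun et al., 1983). With interval-censored data, both step-function and smooth sieve estimators are efficient (Huang, 1996; Zhang et al., 2010; Zeng et al., 2016). These results hold $\gamma$ fixed, as do recent treatments of efficiency (Lee et al., 2025; Baer, 2026).

Guan (2019) modelled the baseline density by a Bernstein polynomial and reported better estimates of $\gamma$ in small samples. His Remark 1 asks how much information is lost because the mixing proportions are unknown. His construction attaches the smooth density to the covariate value of *lowest risk*, which makes the loglikelihood concave in the mixing proportions.

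This choice also has a statistical consequence. As $\gamma$ grows, the event times accumulate near zero, where a smooth density is almost a polynomial of low degree. Smoothness should therefore matter once the effect is large enough, and we ask how large that is. Hazard ratios exceeding the sample size do occur. Guan's fit to the ovarian cancer data has $n=26$ and a hazard ratio of about 100 between age 65 and the baseline age.

The closest earlier work compares partial likelihood with *parametric* baselines, where the loss can be substantial for large effects (Kalbfleisch, 1974; Efron, 1977; Oakes, 1977; Jullum and Hjort, 2019). Writing the Cox model as a linear transformation model is classical (see Doksum, 1987). In that form, letting $\gamma$ grow corresponds to the small-noise asymptotics that Bickel and Doksum (1981) used for the Box–Cox family. We know of no earlier minimax theory for a smooth nonparametric baseline with unrestricted $\gamma$.

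In this paper we locate the hazard ratio at which Cox's estimator stops being efficient and give the information bound on both sides of it. We construct an estimator that attains the bounds and obtain the exact minimax constant over $\gamma\in\mathbb R^d$.

## 2 Methodology

### 2.1 Proportional Hazards Model

Let $T$ be an event time and $X\in\mathbb R^d$ a covariate with distribution $H$ and compact support $\mathcal X$. Follow-up ends at time 1, and $D=1\{T\le1\}$. With the $\gamma$-related baseline of Guan (2019), the model is
$$
S(t|x)=S(t)^{\exp\eta_\gamma(x)},\qquad \eta_\gamma(x)=\gamma^\top x-\min_{x'\in\mathcal X}\gamma^\top x',\qquad\gamma\in\mathbb R^d .
$$
The baseline density, hazard and cumulative hazard are $f$, $\lambda$ and $\Lambda$. Put
$$
w(\gamma)=\max_{x\in\mathcal X}\eta_\gamma(x),\qquad w_*=\min_{\|u\|=1}w(u).
$$
Thus $e^{w(\gamma)}$ is the largest hazard ratio and $w_*$ is the minimal width of $\mathcal X$. With $z(t)=-\log\Lambda(t)$,
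$$
z(T)=\eta_\gamma(X)+G,\tag{1}
$$
where $G$ is a standard Gumbel variable independent of $X$. Its variance is $\pi^2/6$.

### 2.2 Two Classes of Baseline Densities

For $\rho>0$ let $r=\lceil\rho\rceil-1$. Let $\|f\|_\rho$ be $\sum_{i\le r}\|f^{(i)}\|_\infty$ plus the $(\rho-r)$-Hölder constant of $f^{(r)}$ on $[0,1]$, and let $\|f\|_0=\|f\|_\infty$. Write $\beta_{mi}(t)=(m+1)\binom mi t^i(1-t)^{m-i}$. Define
$$
\mathcal H_\rho(L)=\{f:\ \|f\|_\rho\le L,\ f\ge1/L,\ S(1)\ge1/L\},
$$
$$
\mathcal B_m(L)=\Big\{f=\sum_{i=0}^mp_i\beta_{mi}:\ 1/L\le(m+1)p_i\le L,\ S(1)\ge1/L\Big\}.
$$
The density $f\equiv1/2$ belongs to $\mathcal H_\rho(2)$ and $\mathcal B_m(2)$. Throughout, $L>2$ is fixed.

### 2.3 A Pooled Partial Likelihood

Fix an integer $k\ge0$ and a window $[0,h]$. We model $\log\lambda$ by a polynomial of degree $k$ on the window and leave it arbitrary afterwards. Let
$$
W_i(t)=(X_i,\beta_{k1}(t/h),\dots,\beta_{kk}(t/h))\ \text{ for }t\le h,\qquad W_i(t)=(X_i,0)\ \text{ for }t>h.
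$$
For $\vartheta=(\gamma,\alpha)\in\mathbb R^{d+k}$ put
$$
\begin{aligned}
\ell(\vartheta)={}&\sum_{T_i\le h}\Big[\vartheta^\top W_i(T_i)-\log\sum_{j=1}^n\int_0^{T_j\wedge h}e^{\vartheta^\top W_j(t)}dt\Big]\\
&+\sum_{h<T_i\le1}\Big[\gamma^\top X_i-\log\sum_{T_j\ge T_i}e^{\gamma^\top X_j}\Big]-\tfrac12\|\alpha\|^2\log n .
\end{aligned}\tag{2}
$$
All events in the window share one pooled risk set. The ridge term keeps $\alpha$ determined when few events fall near $h$.

The function $\ell$ is concave and requires no knowledge of $\mathcal X$. Let $\hat\gamma$ be the $\gamma$-part of a maximizer, or $0$ if there is none. The choice $h=k=0$ gives Cox's estimator $\hat\gamma_{cox}$.

For $\mathcal H_\rho(L)$ we take $k=r$ and $h=n^{-1/(2\rho)}/\log n$. For $\mathcal B_m(L)$ we take any fixed $k\ge1$ and $h=m^{-1}n^{-1/(2k)}$.

## 3 Asymptotic Results

### 3.1 Assumptions and Conditions

**(A1)** $H$ has a Lebesgue density and compact support.

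**(A2)** The baseline class $\mathcal F_n(L)$ is one of the following:

- $\mathcal H_\rho(L)$ with $\rho>0$, in which case we set $\nu=1/(2\rho)$;
- $\mathcal B_m(L)$ with $\log m/\log n\to\nu\in(0,\infty)$.

Let $\bar\nu=\lim\log(1/h)/\log n$. It equals $\nu$ for the Hölder class and $\nu+1/(2k)$ for the Bernstein class. Subjects are independent, and we consider three sampling schemes.

**(C0)** We observe $(X,T\wedge1,D)$ for $n$ subjects. There may be $O(n)$ further subjects who are interval censored. Each of them has finitely many inspection times in $(0,1]$, drawn from a fixed distribution independently of $(X,T)$. The estimator $\hat\gamma$ ignores these subjects.

**(C1)** There are $n$ subjects with $x=0$ and $n$ with $x=1$, and we observe $(T\wedge1,D)$ for each.

**(C2)** The groups are as in (C1), but every subject is interval censored by a fixed number $K\ge1$ of inspection times. These are independent of each other and of $T$, with a common density between $1/L$ and $L$ on $[0,1]$. The case $K=1$ gives current status data.

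The first lemma says that both classes are effectively parametric before time $n^{-\nu}$ and effectively unrestricted after it.

**Lemma 1.** *Assume (A2), and let $f_n\in\mathcal F_n(L_0)$ have hazard $\lambda_n$ and transformation $z_n=-\log\Lambda_n$.*

*(a) There are $c_n\in\mathbb R$ and $\alpha_n\in\mathbb R^k$ with $\|\alpha_n\|^2\log n\to0$ such that, uniformly on $[0,h]$,*
$$
\log\lambda_n(t)=c_n+\sum_{i=1}^k\alpha_{ni}\beta_{ki}(t/h)+o(n^{-1/2}).
$$

*(b) Let $L_0<L$ and $0<\nu'<\nu$. Let $a_n$ be smooth functions, constant on $[\nu'\log n,\infty)$, such that $a_n$ and each of its derivatives is $O(\log n)$ uniformly on $[z_n(1),\infty)$. Then for large $n$ some $\check f_n\in\mathcal F_n(L)$ with $\|\check f_n-f_n\|_\infty\le n^{-1/3}$ has hazard*
$$
\lambda_n(t)\exp\{n^{-1/2}a_n(z_n(t))+o(n^{-1/2})\},\quad\text{uniformly on }(0,1].
$$

### 3.2 Information for Large Coefficients

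Consider coefficients
$$
\gamma_n=b_nu_n,\qquad b_n\to\infty,\qquad\|u_n\|=1,\qquad u_n\to u.\tag{3}
$$
Let $U=\eta_u(X)\in[0,w(u)]$, $P_n=I-u_nu_n^\top$ and $\Gamma_n=b_nu_nu_n^\top+P_n$. Define
$$
\mathcal J_{cox}=\frac{\pi^2}{6}uu^\top+\mathrm E\,\mathrm{Var}(X|U),\qquad \mathcal J_s=\mathrm E\,\mathrm{Var}(X|U\wedge s).
$$
We also need three finite-sample matrices $\mathcal I_{cox}\le\mathcal I^-\le\mathcal I^+$, given by
$$
\mathcal I_{cox}=\mathrm E[D\,\mathrm{Var}(X|T)],\qquad\mathcal I^+=\mathrm E[D\,\mathrm{Var}(X|T\vee h)],
$$
$$
v^\top\mathcal I^-v=\min_{\deg q\le k}\mathrm E[(v^\top X-q(T))^2;\,T\le h]+\mathrm E[\mathrm{Var}(v^\top X|T);\,h<T\le1].\tag{4}
$$

**Lemma 2.** *Assume (A1) and (3). Let the baseline hazards lie between two positive constants, and let $b_n^{-1}\log(1/h)\to s\in[0,\infty]$.*

*(a) $\Gamma_n\mathcal I_{cox}\Gamma_n\to\mathcal J_{cox}$, which is positive definite.*

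*(b) If $s>w(u)$, then $\Gamma_n\mathcal I^\pm\Gamma_n\to\mathcal J_{cox}$.*

*(c) If $s<w(u)$, then $\mathcal I^\pm\to\mathcal J_s$, which is positive definite.*

Accordingly, put
$$
(B_n,\mathcal J)=\begin{cases}(\Gamma_n,\mathcal J_{cox}),&s>w(u),\\ (I,\mathcal J_s),&s<w(u).\end{cases}\tag{5}
$$
A loss is *bowl-shaped* if it is nonnegative and its sublevel sets are closed, convex and symmetric.

**Theorem 1.** *Assume (A1), (A2), (C0) and (3), with $\nu\log n/b_n\to s\ne w(u)$. Let $f_n\in\mathcal F_n(L_0)$ for some $L_0<L$. For every sequence of estimators $\tilde\gamma$ and every bounded continuous bowl-shaped loss $l$,*
$$
\lim_{C\to\infty}\liminf_{n\to\infty}\ \sup_{\gamma,f}\ \mathrm E_{\gamma,f}\,l\big(\sqrt nB_n^{-1}(\tilde\gamma-\gamma)\big)\ \ge\ \mathrm E\,l\big(\mathcal N(0,\mathcal J^{-1})\big).
$$
*The supremum is over $\sqrt n\|B_n^{-1}(\gamma-\gamma_n)\|\le C$ and $f\in\mathcal F_n(L)$ with $\|f-f_n\|_\infty\le n^{-1/3}$.*

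**Theorem 2.** *Assume (A1), (A2) and (C0). Let the true parameters be any $\gamma_n$ satisfying (3) and any $f_n\in\mathcal F_n(L)$.*

*(a) If $\bar\nu\log n/b_n\to s\neq w(u)$, then $\sqrt nB_n^{-1}(\hat\gamma-\gamma_n)\to_d\mathcal N(0,\mathcal J^{-1})$.*

*(b) If $b_n=o(n^{1/6})$, then $\sqrt n\,\Gamma_n^{-1}(\hat\gamma_{cox}-\gamma_n)\to_d\mathcal N(0,\mathcal J_{cox}^{-1})$.*

So $\hat\gamma$ attains the bound of Theorem 1 in the Hölder class. In the Bernstein class it comes arbitrarily close as $k$ increases, because $\mathcal J_s$ is continuous in $s$.

Suppose that the largest hazard ratio is $n^a$, so that $s=\nu w(u)/a$. If $a<\nu$, Cox's estimator is efficient. If $a>\nu$, its asymptotic variance in the direction $u_n$ is still $6b_n^2/(\pi^2n)\asymp(\log n)^2/n$, whereas the bound is of order $1/n$. On the scale of powers of $n$, the threshold is therefore $n^{1/(2\rho)}$ for the Hölder class and $m$ for the Bernstein class.

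**Remark 1.** For uncensored data, Guan (2019, Remark 1) observes that $\mathcal I_{cox}\le\mathrm{Var}(X)\le\mathrm E(\tilde X\tilde X^\top)$, where $\tilde X$ is $X$ minus the baseline covariate. The last matrix is the information when the mixing proportions are known. For diverging coefficients, (5) gives the information when they are unknown. It reaches $\mathrm{Var}(X)$ at $s=0$ and never exceeds it.

### 3.3 The Minimax Risk

**Theorem 3.** *Assume (A1), (A2) and (C0), and put*
$$
\sigma_n=\frac{\sqrt6}{\pi}\cdot\frac{\nu\log n}{w_*\sqrt n}.
$$
*For every bounded, continuous, nondecreasing $l:[0,\infty)\to[0,\infty)$,*
$$
\lim_{n\to\infty}\ \inf_{\tilde\gamma}\ \sup_{\gamma\in\mathbb R^d,\ f\in\mathcal F_n(L)}\mathrm E_{\gamma,f}\,l\big(\|\tilde\gamma-\gamma\|/\sigma_n\big)=\mathrm E\,l\big(|\mathcal N(0,1)|\big).
$$
*The estimator $\hat\gamma$ attains this limit in the Hölder class and approaches it as $k\to\infty$ in the Bernstein class.*

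The constant does not involve $L$, and it depends on $H$ only through $w_*$. No rank-based estimator has any uniform rate. Indeed, for fixed $n$, as $\gamma\to\infty$ along a ray, the ranks of the event times are determined by the covariates with probability tending to one.

### 3.4 Two-Sample Data

Let the hazard ratio $\theta=e^\gamma$ lie in $[\Theta,2\Theta]$, where $\Theta=\Theta_n\ge3$ is any given sequence. We now allow $\rho=0$, which imposes no smoothness. Put
$$
\Delta_n=\min\Big\{\sqrt{\frac{\Theta}{n\log\Theta}},\ n^{-\frac{\rho}{2\rho+1}}\Big\}\quad\text{under (C1)},
$$
$$
\Delta_n=\min\Big\{1,\ \sqrt{\frac\Theta n}+\min\Big(\frac{\Theta}{\sqrt n\log\Theta},\ n^{-\frac\rho{2\rho+2}}\Big)\Big\}\quad\text{under (C2)}.
$$

**Theorem 4.** *Let $\rho\ge0$ and assume (C1) or (C2). Then $\Delta_n$ is the minimax rate over $\theta\in[\Theta,2\Theta]$ and $f\in\mathcal H_\rho(L)$. That is, some estimator satisfies $\tilde\gamma-\gamma=O_P(\Delta_n)$ uniformly, and there is $c>0$ such that*
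$$
\inf_{\tilde\gamma}\sup_{\theta,f}P(|\tilde\gamma-\gamma|\ge c\Delta_n)\ge c.
$$

## 4 Examples

### 4.1 A Uniform Covariate

Let $X$ be uniform on $[0,1]$, $\rho=1$ and $e^{\gamma}=n^a$. The efficient asymptotic variance is
$$
\frac{6a^2(\log n)^2}{\pi^2n}\ \text{ if }0<a<\tfrac12,\qquad\frac{12}{\{1-1/(2a)\}^3\,n}\ \text{ if }a>\tfrac12 .
$$
The minimax variance is $3(\log n)^2/(2\pi^2n)$. The problem gets harder as the effect grows towards the threshold and easier beyond it. The two regimes differ only by logarithms, so these limits should not be read as small-sample approximations.

### 4.2 Current Status Data

Take two samples of current status data with $\Theta=n^{2/3}$. Without smoothness no estimator of $\gamma$ is uniformly consistent. With a Lipschitz baseline density the rate is $n^{-1/6}$. The proof of Theorem 4 shows that this rate could not be improved even if the baseline were known.

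## 5 Concluding Remarks

Smoothness at the lowest-risk covariate improves the regression estimate to first order when the hazard ratio exceeds a threshold set by the smoothness. The gain is logarithmic for continuous covariates and polynomial for two samples.

The lower bounds apply to all estimators, including Guan's maximum approximate Bernstein likelihood estimator. We have not shown that his estimator attains them. We have also not determined the local bound at $s=w(u)$, although Theorem 3 includes that case. Our estimators use the value of $\rho$ or $m$, and our classes exclude baseline densities that vanish at zero.

## 6 Appendix

### 6.1 Preliminaries

The constants $c$ and $C$ may change from line to line. We write $\eta=\eta_{\gamma_n}(X)$ and often drop the index $n$. Extend $\lambda$ by the value 1 beyond $t=1$. All baseline hazards below lie between two positive constants, so $\Lambda(t)\asymp t$.

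Let $N(t)=1\{T\le t\}$, $dA(t)=1\{T\ge t\}e^\eta d\Lambda(t)$ and $M=N-A$. Integrals are over $[0,1]$ unless indicated. For bounded $g(t)=g(t,X)$,
$$
\mathrm E\int g\,dA=\mathrm E[Dg(T)],\quad \mathrm E\Big(\int g\,dM\Big)^2=\mathrm E[Dg^2(T)],\quad \mathrm E\Big(\int g\,dA\Big)^2\le4\mathrm E[Dg^2(T)].\tag{6}
$$
The inequality follows from $\int g\,dA=Dg(T)-\int g\,dM$. The quadratic variation of $\int g\,dM$ is $Dg^2(T)$, so the Burkholder–Davis–Gundy inequality gives
$$
\mathrm E\Big(\int g\,dM\Big)^4\le C\,\mathrm E[Dg^4(T)].\tag{7}
$$
"Divergence" means Kullback–Leibler divergence.

**Lemma 3.** *Consider hazards $\lambda_1$ and $\lambda_1e^\delta$ with $|\delta(t)|\le1/3$, and take expectations under the first.*

*(a) The divergence between the laws of $(T\wedge1,D)$ is at most $\mathrm E[D\delta^2(T)]$.*

*(b) Suppose $|\delta(t)|\le\epsilon(1+|\log\Lambda_1(t)|)$. For an interval-censored observation with earliest inspection time $y$, the divergence is at most $C\epsilon^2e^{-\Lambda_1(y)/4}$.*

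*Proof.* By (6), the divergence in (a) equals $\mathrm E[D(e^\delta-1-\delta)(T)]$, which gives the bound.

For (b), let $x$ and $x'$ be the two cumulative hazards at $y$. Then $2x/3\le x'\le3x/2$ and $|x'-x|\le2\epsilon Q(x)$, where $Q(x)=\int_0^x(1+|\log v|)dv$. The divergence for $1\{T>y\}$ is at most the chi-square distance
$$
\frac{(e^{-x}-e^{-x'})^2}{e^{-x'}(1-e^{-x'})}\le\frac{4\epsilon^2Q(x)^2e^{-x/2}}{1-e^{-2x/3}}\le C\epsilon^2e^{-x/4}.
$$
By the chain rule and (a), observing $T$ exactly after $y$ adds at most $\epsilon^2\int_x^\infty(1+|\log v|)^2e^{-v}dv\le C\epsilon^2e^{-x/4}$. The interval-censored observation is a function of these data. ∎

### 6.2 Proof of Lemma 1

(a) In the Hölder class, $\|\log\lambda\|_\rho\le C$. Taylor expansion at zero gives $\|\alpha_n\|=O(h)$ and a remainder $O(h^\rho)=o(n^{-1/2})$.

In the Bernstein class, differencing the coefficients gives $\|f^{(i)}\|_\infty\le L_0(2m)^i$. Hence $\|(\log\lambda)^{(i)}\|_\infty\le C_im^i$. Taylor expansion gives $\|\alpha_n\|=O(mh)$ and a remainder $O((mh)^{k+1})=o(n^{-1/2})$.

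(b) Put $\psi=n^{-1/2}a_n\circ z$ and $\epsilon_n=n^{-1/2}\log n$. The function $\psi$ is constant on $[0,h']$ with $h'=cn^{-\nu'}$. The hazard $\lambda e^\psi$ has density $fg$, where
$$
g(t)=\exp\Big\{\psi(t)-\int_0^t(e^\psi-1)d\Lambda\Big\},\qquad\|g-1\|_\infty=O(\epsilon_n).
$$

*Hölder class.* We have $z(t)=-\log t-\log\int_0^1\lambda(ty)dy$. So $y\mapsto\psi(t_0y)$ has $\rho$-norm $O(\epsilon_n)$ on $[1/4,1]$, uniformly in $t_0\le1$. Rescaling, and using the constancy on $[0,h']$, gives $\|\psi\|_\rho=O(\epsilon_nh'^{-\rho})$. This tends to zero because $\nu'\rho<1/2$. Hence $\|fg-f\|_\rho\to0$, and we take $\check f=fg$.

*Bernstein class.* Since $|z'(t)|\le C/t$, we have $|g'(t)|\le C\epsilon_n/(t\vee h')\le C\epsilon_n(th')^{-1/2}$. Therefore
$$
|g(y)-g(t)|\le C\epsilon_n|y-t|(th')^{-1/2}.
$$
Let $\check f$ have weights $p_ig(i/m)$. It lies in $\mathcal B_m(L)$ for large $n$. With $K_m$ binomial$(m,t)$,
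$$
|\check f(t)-f(t)g(t)|\le L_0\mathrm E|g(K_m/m)-g(t)|\le C\epsilon_n(mh')^{-1/2}=o(n^{-1/2}).
$$
The densities and survival functions are bounded below, so the log hazards also differ by $o(n^{-1/2})$. ∎

### 6.3 Proof of Lemma 2

Define $T$ for every $n$ from a single pair $(X,G)$ through (1). Then $-b_n^{-1}\log T\to U$ almost surely. Since $U$ has no atoms, $D\to1$ and $1\{T\le h\}\to1\{U>s\}$ almost surely.

We first prove the following. If $g$ is linear, $\mathcal E_n\in\sigma(T)$, and $1_{\mathcal E_n}\to1\{U<s_1\}$ almost surely for some $s_1\le\infty$, then
$$
\mathrm E[\mathrm{Var}(g(X,G)|T);\mathcal E_n]\to\mathrm E[\mathrm{Var}(g(X,G)|U);U<s_1].\tag{8}
$$
The square root of each side is a seminorm in $g(X,G)$ dominated by the $L^2$ norm. By truncation it suffices to treat bounded Lipschitz $g$.

Take orthogonal matrices $O_n\to I$ with $O_nu_n=u$, and put $X^{(n)}=O_n(X+u_nG/b_n)$. By (1), $T$ and $u^\top X^{(n)}$ generate the same $\sigma$-field. At a cost of $o(1)$ we may replace $g(X,G)$ by $g(X^{(n)},G)$ and $\mathcal E_n$ by $\{\eta_u(X^{(n)})<s_1\}$. The left side of (8) becomes
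$$
\min_{|a|\le\|g\|_\infty}\mathrm E\big[\{g(X^{(n)},G)-a(u^\top X^{(n)})\}^2;\ \eta_u(X^{(n)})<s_1\big],
$$
with the minimum over measurable functions $a$. This depends continuously, in total variation, on the law of $(X^{(n)},G)$. Rigid motions act continuously on $L^1(\mathbb R^d)$, so by (A1) that law converges in total variation to the law of $(X,G)$. This proves (8).

(a) By (1), $\Gamma_nX$ differs from $P_nX-u_nG$ by a function of $T$. The latter variable converges in $L^2$ to $(I-uu^\top)X-uG$. Now apply (8) with $\mathcal E_n=\{T\le1\}$ and use the independence of $G$ and $X$.

If $v^\top\mathcal J_{cox}v=0$, then $v\perp u$ and $v^\top X$ is a function of $u^\top X$. By (A1) this forces $v=0$.

(b) We have $\|\mathcal I^+-\mathcal I_{cox}\|\le CP(T\le h)\le Che^{w(\gamma_n)}\le Ce^{-cb_n}=o(b_n^{-2})$.

(c) Here $P(U>s)>0$, and
$$
\mathcal J_s=P(U>s)\mathrm{Var}(X|U>s)+\mathrm E[\mathrm{Var}(X|U);U<s].
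$$
This is positive definite by (A1). By (8), the second term of (4) tends to $\mathrm E[\mathrm{Var}(v^\top X|U);U<s]$. Restricting $q$ in (4) to constants gives $\mathcal I^+$, so $\mathcal I^+\to\mathcal J_s$. It remains to show that nonconstant polynomials gain nothing in the limit.

The minimizer $q_n$ satisfies $\mathrm E[q_n^2(T);T\le h]\le C$. Fix $s'\in(s,w(u))$ with $P(s<U<s')>0$. Choose $k+1$ disjoint closed subintervals of $(s,s')$, each of positive probability under $U$. For large $n$, the variable $-b_n^{-1}\log T$ falls in each of them with probability bounded below. Hence the $i$th interval contains a point $s_i$ such that $|q_n(t_i)|\le C$ at $t_i=e^{-b_ns_i}$.

The ratio of any two of these nodes tends to $0$ or $\infty$. On the complex disc $|t|\le e^{-b_ns'}$, each factor $|t-t_i|/|t_j-t_i|$ is therefore eventually at most 4. Lagrange interpolation gives $|q_n|\le C$ on the disc. Schwarz's lemma then gives $|q_n(t)-q_n(0)|\le C|t|e^{b_ns'}$ there.

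Thus $q_n(0)$ is bounded, and $q_n(T)-q_n(0)\to0$ almost surely on $\{U>s'\}$. By Fatou's lemma along subsequences, the first term of (4) has lower limit at least $P(U>s')\mathrm{Var}(v^\top X|U>s')$. Finally, choose $s'$ so that $P(s<U<s')$ is arbitrarily small. ∎

### 6.4 Proof of Theorem 1

We construct least favourable submodels. If $s<w(u)$, let $g:\mathbb R\to\mathbb R^d$ be smooth and equal to a constant outside a compact subset of $(0,s)$. Put
$$
\xi_n(t,x)=x-g(z(t)/b_n).
$$

If $s>w(u)$, let $g$ be smooth with compact support in $(0,w(u))$. Fix a smooth $\chi$ with $0\le\chi'\le1$, such that $\chi(y)=y$ for $y\le0$ and $\chi$ is constant for $y\ge1$. Put $\chi_n(y)=w(\gamma_n)+\chi(y-w(\gamma_n))$ and
$$
\xi_n(t,x)=\{\eta_{\gamma_n}(x)-\chi_n(z(t))+\mathrm EG\}u_n+P_n\{x-g(z(t)/b_n)\}.
$$
In this case $w(\gamma_n)+1\le\nu'\log n$ for some $\nu'<\nu$ and all large $n$.

The function $\chi_n$ is 1-Lipschitz and fixes $\eta_{\gamma_n}(x)$. So in both cases, for $t\le1$,
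$$
\|\xi_n(t,x)\|\le C\min\{\log n,\ 1+|\log\Lambda(t|x)|\}.\tag{9}
$$
In particular $\|\xi_n(T,X)\|\le C(1+|G|)$ when $D=1$. By dominated convergence,
$$
\mathrm E[D\xi_n(T,X)^{\otimes2}]\to\mathcal J_g=\mathrm E\,\xi^{\otimes2}.
$$
Here $\xi=X-g(U)$ in the first case, and $\xi=(\mathrm EG-G)u+(I-uu^\top)\{X-g(U)\}$ in the second. We can choose $g(U)$ arbitrarily close to $\mathrm E(X|U\wedge s)$ in $L^2$. Then $\mathcal J_g$ is arbitrarily close to $\mathcal J$.

Fix $v\in\mathbb R^d$ and put $\gamma=\gamma_n+B_nv/\sqrt n$. The function $\sqrt n\{\eta_\gamma(x)-\eta_{\gamma_n}(x)\}$ equals $v^\top B_nx$ plus a constant of size $O(\log n)$. It can therefore be written as $v^\top\xi_n(t,x)-a_n(z(t))$, with $a_n$ as in Lemma 1(b). That lemma supplies a baseline $\check f_n$ in the required neighbourhood. The conditional log hazards under $(\gamma,\check f_n)$ and $(\gamma_n,f_n)$ differ by
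$$
\delta(t,x)=n^{-1/2}\{v^\top\xi_n(t,x)+o(1)\},
$$
uniformly in $t$ and $x$.

Let $Y$ be the earliest inspection time of an interval-censored subject. By (9) and Lemma 3(b), this subject contributes a divergence of at most $Cn^{-1}\mathrm Ee^{-\Lambda(Y|X)/4}$. This is $o(1/n)$ because $\eta\to\infty$ almost surely. The likelihood ratio of all such subjects therefore tends to 1 in probability.

For the other $n$ subjects, (6) and (9) show that the loglikelihood ratio is
$$
\sum_i\int\delta\,dM_i-\sum_i\int(e^\delta-1-\delta)dA_i=v^\top Z_n-\tfrac12v^\top\mathcal J_gv+o_P(1),
$$
where $Z_n=n^{-1/2}\sum_i\int\xi_n\,dM_i$. By (7) and Lyapunov's theorem, $Z_n\to_d\mathcal N(0,\mathcal J_g)$. The submodel is thus locally asymptotically normal.

For such a family, the Hájek–Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that any statistics $V_n$ satisfy
$$
\sup_{F\text{ finite}}\liminf_n\max_{v\in F}\mathrm E_v\,l(V_n-v)\ge\mathrm E\,l(\mathcal N(0,\mathcal J_g^{-1})).
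$$
Apply this with $V_n=\sqrt nB_n^{-1}(\tilde\gamma-\gamma_n)$ and let $\mathcal J_g\to\mathcal J$. ∎

### 6.5 Proof of Theorem 2

For now let $\gamma_n\in\mathbb R^d$ and $f_n\in\mathcal F_n(L)$ be arbitrary. Replace $\log\lambda_n$ on $[0,h]$ by the polynomial of Lemma 1(a). By Lemma 3(a) and Pinsker's inequality, this changes the law of the sample by $o(1)$ in total variation. We work under the modified law, for which (2) is correctly specified with true value $\vartheta_n=(\gamma_n,\alpha_n)$.

Let $\mu(t)=\mathrm E[W(T)|T\le h]$ for $t\le h$, and $\mu(t)=\mathrm E[W(T)|T=t]$ for $t>h$. Put
$$
J=n\mathrm E\big[D\{W(T)-\mu(T)\}^{\otimes2}\big]+(\log n)\,\mathrm{diag}(0,I_k).
$$
Define $\mathcal I_n$ by $nv^\top\mathcal I_nv=\min_\alpha(v,\alpha)^\top J(v,\alpha)$. Then $\mathcal I^-\le\mathcal I_n\le\mathcal I^+$, and $(n\mathcal I_n)^{-1}$ is the upper left block of $J^{-1}$.

**Lemma 4.** *Every subsequence has a further subsequence along which*
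$$
(n\mathcal I_n)^{1/2}(\hat\gamma-\gamma_n)\to_d\mathcal N(0,\Sigma)\quad\text{with }\Sigma\le I.
$$
*If $\mathcal I^-\ge(1-o(1))\mathcal I^+$, then $\Sigma=I$.*

*Proof.* We pass to subsequences freely. First,
$$
\mathcal I_n\ge cI/(\log n)^2.\tag{10}
$$
If $\gamma_n$ is bounded, the density of $(X,T)$ with respect to $H\times dt$ is bounded below on $\mathcal X\times[0,1]$. Then $\mathcal I_{cox}\ge c\,\mathrm{Var}(X)$. Otherwise we may assume the setting of Lemma 2. If $s<w(u)$, use part (c). If $s\ge w(u)$, then $b_n=O(\log n)$ and part (a) applies.

Fix a unit vector $y$ and put
$$
(v,\alpha)=J^{-1/2}y,\qquad\zeta_i(t)=(v,\alpha)^\top\{W_i(t)-\mu(t)\},\qquad\phi(\tau)=\ell(\vartheta_n+\tau J^{-1/2}y).
$$
Then
$$
n\mathrm E[D\zeta^2(T)]+\|\alpha\|^2\log n=1.\tag{11}
$$
By (10) and (11), $|\zeta_i|\le\epsilon=C(\log n)^{-1/2}$ on $[0,1]$. On $(h,1]$ we have the better bound $|\zeta_i|\le\epsilon'=Cn^{-1/2}\log n$. We show, treating the three terms of (2) in turn, that
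$$
\phi'(0)=\sum_i\int\zeta_i\,dM_i+o_P(1),\qquad-\phi''(0)=1+o_P(1).\tag{12}
$$

*The window.* Let $N_h$ be the number of events in $[0,h]$, and put $S_j=\sum_i\int_0^h\zeta_i^jdA_i$. The contributions to $\phi'(0)$ and $-\phi''(0)$ are
$$
\sum_i\int_0^h\zeta_i\,dM_i-(N_h-S_0)\frac{S_1}{S_0}\qquad\text{and}\qquad N_h\Big\{\frac{S_2}{S_0}-\Big(\frac{S_1}{S_0}\Big)^2\Big\}.
$$
Put $a=nP(T\le h)$ and $\sigma^2=n\mathrm E[\zeta^2(T);T\le h]\le1$. By (6), both $N_h$ and $S_0$ equal $a+O_P(\sqrt a)$. Also $\mathrm ES_1=0$, $S_1=O_P(1)$ and $S_2=\sigma^2+O_P(\epsilon)$.

If $a\to\infty$, the two contributions are therefore $\sum_i\int_0^h\zeta_idM_i+o_P(1)$ and $\sigma^2+o_P(1)$. If $a$ is bounded the same holds, because $|S_j/S_0|\le\epsilon^j$ and $\sigma^2\le a\epsilon^2$.

*After the window.* Let $\bar\zeta(t)$ and $V(t)$ be the mean and variance of the $\zeta_i(t)$ under the weights $R_i(t)=1\{T_i\ge t\}e^{\eta_i}$. Set both to zero if nobody is at risk. By the definition of $\mu$, $\mathrm E[\zeta(t)R(t)]=0$ for $t>h$. Moreover, whatever $\gamma_n$ is,
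$$
\mathrm ER^2(t)=\mathrm E\big[e^{2\eta}\exp\{-e^\eta\Lambda(t)\}\big]\le\Lambda(t)^{-2}.
$$
Hence
$$
\mathrm E\sum_i\int_h^1\bar\zeta^2dA_i\le\epsilon'\int_h^1\mathrm E\Big|\sum_i\zeta_iR_i\Big|\,d\Lambda\le\epsilon'^2\sqrt n\int_h^1\frac{d\Lambda}{\Lambda}=O\Big(\frac{(\log n)^3}{\sqrt n}\Big).\tag{13}
$$
The contribution to $\phi'(0)$ is $\sum_i\int_h^1(\zeta_i-\bar\zeta)dM_i$. By (13), dropping $\bar\zeta$ changes it by $o_P(1)$.

The contribution to $-\phi''(0)$ is $\sum_i\int_h^1V\,dN_i$. It differs from its compensator $\sum_i\int_h^1(\zeta_i^2-\bar\zeta^2)dA_i$ by a martingale of variance at most $n\epsilon'^4\to0$. By (6) and (13), the compensator equals $n\mathrm E[\zeta^2(T);h<T\le1]+o_P(1)$.

*The penalty.* Its contribution to $\phi'(0)$ is at most $\|\alpha_n\|\|\alpha\|\log n$ in absolute value. This tends to zero by Lemma 1(a) and (11). Its contribution to $-\phi''(0)$ is $\|\alpha\|^2\log n$. Adding the three parts and using (11) proves (12).

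Apart from the penalty, $-\phi''(\tau)$ is a sum of variances of $\zeta$ under weights tilted by $e^{\tau\zeta}$. Tilting changes each variance by a factor between $e^{-2|\tau|\epsilon}$ and $e^{2|\tau|\epsilon}$. Thus, for every fixed $y\in\mathbb R^{d+k}$,
$$
\ell(\vartheta_n+J^{-1/2}y)-\ell(\vartheta_n)=y^\top Z_n-\tfrac12\|y\|^2+o_P(1),\qquad Z_n=J^{-1/2}\sum_i\int(W_i-\mu)dM_i .
$$
When concave random functions have such a pointwise expansion with $Z_n=O_P(1)$, their maximizers equal $Z_n+o_P(1)$ (Hjort and Pollard, 1993, Basic Corollary). So $J^{1/2}(\hat\vartheta-\vartheta_n)=Z_n+o_P(1)$.

By (11), $\mathrm{Var}(Z_n)\le I$. By (7), the fourth moments of the summands of $Z_n$ add up to $O(\epsilon^2)$. Lyapunov's theorem gives the normal limits with $\Sigma\le I$.

For a unit vector $e\in\mathbb R^d$, the linear part of $e^\top(n\mathcal I_n)^{1/2}(\hat\gamma-\gamma_n)$ is $\sum_i\int\zeta_idM_i$ with $v=(n\mathcal I_n)^{-1/2}e$ and some $\alpha$. Its variance is at least $nv^\top\mathcal I^-v$. Under the last hypothesis of the lemma this is $1-o(1)$. ∎

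*Proof of part (a).* Lemma 2 gives $B_n\mathcal I^\pm B_n\to\mathcal J$. Hence $B_n\mathcal I_nB_n\to\mathcal J$, and $\Sigma=I$ in Lemma 4. The assertion follows.

*Proof of part (b).* Repeat the proof of Lemma 4 under the original law with $h=k=0$ and $J=n\mathcal I_{cox}$. By Lemma 2(a) we may take $\epsilon=\epsilon'=Cb_n/\sqrt n$. In (13), replace $1/\Lambda$ by $\min(e^{w(\gamma_n)},1/\Lambda)$, whose integral is $O(b_n)$. The bound becomes $O(b_n^3/\sqrt n)=o(1)$. Thus $(n\mathcal I_{cox})^{1/2}(\hat\gamma_{cox}-\gamma_n)\to_d\mathcal N(0,I)$, and Lemma 2(a) completes the proof. ∎

### 6.6 Proof of Theorem 3

*Lower bound.* Take a unit vector $u$ with $w(u)=w_*$, and let $0<\epsilon<1$. Put $f_n\equiv1/2$ and $\gamma_n=(1-\epsilon)(\nu\log n)u/w_*$. Then $s=w_*/(1-\epsilon)>w(u)$. Apply Theorem 1 to the loss $y\mapsto l\big((1-\epsilon)\pi|u^\top y|/\sqrt6\big)$. Since $\mathcal J_{cox}u=(\pi^2/6)u$, the lower limit of the minimax risk is at least $\mathrm E\,l((1-\epsilon)|\mathcal N(0,1)|)$. Let $\epsilon\to0$.

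*Upper bound.* Choose $(\gamma_n,f_n)$ at which the risk of $\hat\gamma$ is within $1/n$ of its supremum. Along subsequences, either $\gamma_n$ is bounded, or (3) holds and $\bar\nu\log n/b_n\to s\in[0,\infty]$.

If $\gamma_n$ is bounded or $s<w(u)$, then $\mathcal I_n\ge cI$. Lemma 4 gives $\hat\gamma-\gamma_n=O_P(n^{-1/2})=o_P(\sigma_n)$.

If $s\ge w(u)$, then $b_n\le(\bar\nu/w_*+o(1))\log n$. We also have $\mathcal I_n\ge\mathcal I_{cox}$. By Lemmas 2(a) and 4, $\sqrt n\,\Gamma_n^{-1}(\hat\gamma-\gamma_n)$ converges along a further subsequence to a centred normal law with covariance at most $\mathcal J_{cox}^{-1}$. Because $\Gamma_n/b_n\to uu^\top$,
$$
\sqrt n\,\|\hat\gamma-\gamma_n\|/b_n\to_d|\mathcal N(0,\tau^2)|\quad\text{with }\tau^2\le6/\pi^2 .
$$

In every case the upper limit of the risk is at most $\mathrm E\,l\big((\bar\nu/\nu)|\mathcal N(0,1)|\big)$. In the Hölder class $\bar\nu=\nu$. In the Bernstein class $\bar\nu\to\nu$ as $k\to\infty$. ∎

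### 6.7 Proof of Theorem 4

Let $j=0$ under (C1) and $j=1$ under (C2). Put
$$
\omega=\max\{\Theta^{-1}\log\Theta,\ n^{-1/(2\rho+1+j)}\}\le1 .
$$
Then $\Delta_n\asymp\min\{1,(\Theta^j/n)^{1/2}+(n\omega^{1+j})^{-1/2}\}$.

*Lower bound.* By Le Cam's two-point method, it suffices to find two parameter points whose coefficients differ by $c\Delta_n$ and whose total divergence is bounded. The first point is $f\equiv1/2$, $\theta=2\Theta$.

Let $\psi$ be smooth on $[0,\infty)$, equal to 1 on $[0,1]$ and to 0 beyond 3, with $\int_0^\infty\psi=0$. The second point has hazard ratio $\theta/(1+\epsilon)$ and baseline hazard $\lambda\{1+\epsilon\psi(\Lambda/\omega)\}$, where
$$
\epsilon=c_1(n\omega^{1+j})^{-1/2}\le c_1\omega^\rho.
$$
The change in $f$ has $\rho$-norm $O(c_1)$, so this point is in the class when $c_1$ is small.

In group 1 the two hazards agree while $\Lambda\le\omega$. By Lemma 3(a), each subject contributes at most $C\epsilon^2e^{-2\Theta\omega}\le C\epsilon^2\omega^2$. In group 0 each subject contributes at most $C\epsilon^2\omega$. The two baseline survival functions agree beyond $6\omega$. So under (C2), a subject in group 0 contributes only if an inspection falls in $[0,6\omega]$, which has probability $O(\omega)$. The total divergence is at most $Cn\epsilon^2\omega^{1+j}=Cc_1^2$.

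This settles (C1). Under (C2) we also use a second pair, in which $f$ is fixed and $\theta$ is divided by $1+\epsilon$ with $\epsilon=c_1\min\{1,(\Theta/n)^{1/2}\}$. The earliest inspection time $Y$ has density at most $KL$. By Lemma 3(b), the total divergence is at most $Cn\epsilon^2\mathrm Ee^{-\Theta Y/4}\le Cn\epsilon^2/\Theta\le Cc_1^2$.

*Upper bound.* We project every estimate of $\theta$ onto $[\Theta,2\Theta]$, so we may assume $\Delta_n\to0$. For a group $g\in\{0,1\}$, a window length $\tau\le1$ and a bounded function $\kappa$, put
$$
\Phi_g=\theta^g\int_0^1\Lambda(\tau y)\kappa(y)dy,\qquad x=\Theta^g\tau,\qquad n_e=n\tau^j\min(x,1)e^{-C_0x},
$$
where $C_0=2L^2$. The hazard in group $g$ is at most $C_0\Theta^g$. We claim that if $n_e\to\infty$, then $\Phi_g$ can be estimated with error $O_P(x/\sqrt{n_e})$, uniformly over the class.

Suppose that $n'$ subjects each survive with probability $e^{-a}$, and that $n''$ of them do. Then $\hat a=\sum_{n''<i\le n'}1/i$ is the Nelson–Aalen estimate at time $a$ for standard exponential lifetimes. Unless $n''=0$, the error $\hat a-a$ equals a centred martingale term. Its variance is at most $2ae^a/n'$, because $\mathrm E[1\{B>0\}/B]\le2/(n'p)$ when $B$ is binomial$(n',p)$.

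Under (C1), insert the Nelson–Aalen estimate into $\Phi_g$. Outside an event of probability at most $e^{-n_e}$, the error equals a variable with second moment $O(xe^{C_0x}/n)=O(x^2/n_e)$.

Under (C2), keep one randomly chosen inspection per subject, and cut $[0,\tau]$ into $n_c=\lceil\sqrt{n_e}\rceil$ equal cells. By Chernoff's bound, with probability tending to one every cell contains at least $n\tau/(2Ln_c)$ inspections and at least one survivor. Given the cell memberships, the survivor counts are independent binomials. The parameter $a$ of a cell lies between the values of $\theta^g\Lambda$ at its ends, and these differ by at most $C_0x/n_c$. Replace $\theta^g\Lambda$ by $\hat a$ on each cell. The bias is $O(x/n_c)$, and the martingale terms contribute variance $O(xe^{C_0x}/(n\tau))=O(x^2/n_e)$. This proves the claim.

If $\omega=\Theta^{-1}\log\Theta$, take $\kappa=1$ and $\tau=\omega/(2C_0)$ in both groups. Then $\Phi_1/\Phi_0=\theta$ and $\Phi_g\asymp x$. In group 0, $n_e\asymp n\omega^{1+j}$. In group 1, $n_e\asymp n\omega^j\Theta^{-1/2}\ge n\omega^{1+j}$. The ratio of the two estimates therefore has relative error $O_P(\Delta_n)$.

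Otherwise $\omega^\rho=(n\omega^{1+j})^{-1/2}$, and $\rho>0$ because $\Delta_n\to0$. Choose a polynomial $\kappa$ with $\int_0^1y\kappa(y)dy=1$ and $\int_0^1y^i\kappa(y)dy=0$ for $2\le i\le r+1$. Taylor expansion gives
$$
\Phi_g/\tau=\theta^g\{\lambda(0)+O(\tau^\rho)\}.
$$
Use $\tau=\omega$ in group 0 and $\tau=1/\Theta\le\omega$ in group 1. Then $n_e\asymp n\omega^{1+j}$ in group 0 and $n_e\asymp n/\Theta^j$ in group 1. The ratio of the two estimates of $\Phi_g/\tau$ equals $\theta\{1+O_P(\Delta_n)\}$. ∎
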